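# TCP Acknowledgement on Networks: Nearly Tight Bounds for Steiner Forest with Delay, with and without Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Steiner forest problem with delay, packets between pairs of points arrive over time. An algorithm pays for the networks it transmits and for the waiting time of the packets. With two points this is TCP acknowledgement, which has learning augmented algorithms of constant robustness. With $n$ points, Azar and Touitou gave an $O(\log n)$-competitive algorithm. We prove that their ratio is optimal up to $\log\log n$ factors: every randomized algorithm has competitive ratio $\Omega(\log n/(\log\log n)^2)$. This holds in the Euclidean plane, for linear delays and for deadlines. We then determine, up to the same factors, the optimal trade-off for algorithms with predictions. Consistency $1+\lambda$ can be achieved with robustness $O(\log n+\log(1/\lambda))$, and it requires robustness $\Omega(\log n/(\log\log n)^2+\log(1/\lambda))$.

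## 1 Introduction

An online algorithm has to act before it has seen the whole input. It is $c$-competitive if its expected cost on every instance $\mathcal I$ is at most $c\cdot\mathrm{OPT}(\mathcal I)$, where $\mathrm{OPT}$ is the offline optimum. A learning augmented algorithm [14] also receives a prediction. It should do nearly as well as the prediction and stay competitive when the prediction is wrong. Bamas, Maggiori and Svensson [6] showed that the primal-dual method produces such algorithms for several covering problems. Their examples in which requests unfold over time are ski rental, the Bahncard problem and TCP acknowledgement. Each concerns a single resource, and for each the robustness is a constant. In this paper we ask what is achievable when the single resource is replaced by a network.

**The Steiner forest problem with delay.** We are given a graph on $n$ vertices with positive edge lengths. Packets arrive over time, and each names two distinct vertices. At any moment the algorithm may *transmit* a set $F$ of edges and pay its length $\mathrm{len}(F)$. This serves every pending packet whose two vertices are connected by $F$. Each packet also costs one unit per unit of time that it waits. In the *deadline* version waiting is free, but each packet must be served by a deadline announced on arrival.

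**Preliminary notions for Learning Augmented (LA) algorithms.** As in [6], a prediction $\mathcal A$ is a suggested solution, revealed online, and $S(\mathcal A,\mathcal I)$ is the cost of following it. An algorithm is *$C$-consistent* and *$R$-robust* if its expected cost is always at most
$$\min\{C\cdot S(\mathcal A,\mathcal I),\ R\cdot \mathrm{OPT}(\mathcal I)\}.$$
An $R$-robust algorithm becomes an $R$-competitive one when it is given the prediction "serve every packet on arrival". Lower bounds on the competitive ratio therefore bound robustness, whatever the consistency.

**Our contributions.** Our main result (Theorem 2) is a lower bound of $\Omega(\log n/(\log\log n)^2)$ for randomized algorithms with unlimited running time. It nearly matches the deterministic $O(\log n)$ upper bound of Azar and Touitou [5]. The published lower bounds that we know for this problem are constants. The proof builds a dual solution that is feasible against every online algorithm and is worth far more than the offline optimum. Its main ingredient is a quadratic potential, which exploits the fact that both ends of a packet must be reached by the same transmission.

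We complement this with a $(1+\lambda)$-consistent, $O(\log n+\log(1/\lambda))$-robust algorithm (Theorem 3), and we show that the term $\log(1/\lambda)$ is necessary (Lemma 4). This part adapts known ways of combining online algorithms. Together, the results determine the consistency-robustness trade-off within a factor $O((\log\log n)^2)$.

## 2 General method: duals against online algorithms

A request may consist of several identical packets. Suppose each request $r$ has a time window $W_r$ that starts at its release, and costs at least $\nu_r$ in delay if it is not served in $W_r$. The usual covering LP and its dual are as follows.

| Primal | Dual |
|---|---|
| minimize $\sum_{t,F}\mathrm{len}(F)\,x_{F,t}+\sum_r\nu_r z_r$ | maximize $\sum_r y_r$ |
| $z_r+\sum_{t\in W_r}\sum_{F\text{ connects }r}x_{F,t}\ge1$ for all $r$ | $\sum_{r:\ t\in W_r,\ F\text{ connects }r}y_r\le\mathrm{len}(F)$ for all $t,F$ |
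| $x,z\ge 0$ | $0\le y_r\le\nu_r$ |

To bound only *online* algorithms, we may replace $y_r$ in the constraint for time $t$ by its conditional expectation at that time. This is weak duality for multistage stochastic programs. Kesselheim et al. [12] recently used conditional expectations on the primal side to design online algorithms.

Formally, take a finite probability space and a finite list of potential requests, each with a fixed pair, window and value $\nu_r$. A random subset of them is released. Let $(\mathcal H_t)$ be a filtration such that the requests released by time $t$ are $\mathcal H_t$-measurable. Let $y_r\in[0,\nu_r]$ be random variables, with $y_r=0$ if $r$ is not released. We call $Y_r(t)=\mathbb E[y_r\mid\mathcal H_t]$ the *mass* of $r$ at time $t$.

**Lemma 1.** *Let $c\ge1$. Suppose that for every outcome, time $t$ and transmission $F$,*
$$\sum_{r:\ t\in W_r,\ F\text{ connects }r}Y_r(t)\le c\cdot\mathrm{len}(F).$$
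*Then every online algorithm has expected cost at least $\frac1c\,\mathbb E\sum_r y_r$.*

*Proof.* Fix the algorithm's coins and let $\sigma_r$ be the time at which it serves $r$. This variable takes finitely many values, and $\{\sigma_r=t\}\in\mathcal H_t$. Hence
$$\mathbb E\big[y_r\,\mathbf 1\{\sigma_r\in W_r\}\big]=\mathbb E\big[Y_r(\sigma_r)\,\mathbf 1\{\sigma_r\in W_r\}\big].$$
Summed over $r$, the right-hand side is at most $c$ times the expected transmission cost. A released request that is not served in $W_r$ incurs delay at least $\nu_r\ge y_r$. ∎

## 3 The Steiner forest problem with delay

**History of the problem.** On one edge the optimal competitive ratios are $2$ for deterministic algorithms [9] and $e/(e-1)$ for randomized ones [11]. If the graph is a tree and every pair contains the root, we obtain multi-level aggregation. For that problem see [7], which includes a deterministic lower bound of $4$, and the recent work [2]. For general graphs and pairs, Azar and Touitou [5] gave deterministic polynomial-time $O(\log n)$-competitive algorithms, both for deadlines and for delay.

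The closest lower bounds are those of Azar et al. [4] and Touitou [16] for set cover with deadlines or delay. They transfer to node-weighted and directed network design, which can encode arbitrary set systems. We borrow from them a recursive adversary that repeats a smaller instance while long-lived requests wait. Our nested rows of points in the plane follow Alon and Azar [3]. In a related offline result, Könemann et al. [13] showed that prize-collecting Steiner forest lacks the Lagrangian rounding properties of Steiner tree.

**Intuition.** The instance has $K$ levels, with longer windows at higher levels. The offline solution serves requests of all levels with the same transmissions. Each window has an early part and a late part. A hidden $1/K$ fraction of its requests is *critical*. The offline solution serves these in the early part, and it serves the others in bulk in the late part.

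An online algorithm has two options. It can serve everything in bulk early, but this misaligns its transmissions with the requests of higher levels. Or it can wait to learn which requests are critical, but then one end of each lies in a region where no lower-level request is waiting. In both cases it pays separately for the level.

**The gadget.** Let $K=2^m$ with $m\ge1$. In what follows $\sigma\in\{L,R\}$, $\tau\in\{0,1\}$, $a,a',x,s\in\mathbb Z_K$ and $j\in\{0,\dots,m\}$.

- A *team* is a tuple $(\sigma,\tau,a)$. It contains the $K$ *slots* $(\sigma,\tau,a,x)$. Each slot contains the $m+1$ *cells* $(\sigma,\tau,a,x,j)$. We write $\mathcal T$ for the set of teams and $\mathcal C$ for the set of cells, so $|\mathcal C|=4K^2(m+1)$.
- The cells are partitioned into *groups* of two kinds. The first kind are the diagonals $\Gamma(\sigma,\tau,s)=\{(\sigma,\tau,a,x,0):a+x=s\}$. The second are the pairs $\{(\sigma,0,a,x,j),(\sigma,1,a,x,j)\}$ with $j\ge1$.
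- For all $\tau,a,a',x$, a *link* joins the slots $(L,\tau,a,x)$ and $(R,\tau,a',x)$.

Given a *shift* $h\in\mathbb Z_K$, a link is *critical* if $a'=a+h$. Each slot lies on $K$ links, exactly one of which is critical, and there are $2K^2$ critical links in all. The shift also determines $2K(m+1)$ sets of cells, called *stages*.

- For each $\tau$ and $s$ there is an *early* stage $\Gamma(L,\tau,s)\cup\Gamma(R,\tau,s+h)$.
- For each $j\ge1$, each $x$ and each $v\in\{0,1\}$ there is a *late* stage
$$\{(L,\tau,a,x,j):\mathrm{bit}_j(a+h)=v\}\ \cup\ \{(R,\tau,a',x,j):\mathrm{bit}_j(a')\ne v\}.$$
Here $\tau$ takes both values, and $\mathrm{bit}_j$ is the $j$-th binary digit of a residue in $\{0,\dots,K-1\}$.

We order the stages by their indices in a fixed way, with the early ones first. A team is *active* in a stage $S$ if it has a cell in $S$, and $\mathrm{act}(S)$ is the set of active teams. The following properties hold for every $h$.

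- **(G1)** The stages partition $\mathcal C$. Each stage is a union of groups and has at most one cell per team.
- **(G2)** For every link, some stage has a cell in both of its slots. For a critical link take the early stage with $s=a+x$. For any other link take a late stage for a bit in which $a+h$ and $a'$ differ.
- **(G3)** The active teams of the early stage $(\tau,s)$ are those with second coordinate $\tau$, so they do not depend on $h$. In no late stage are both teams of a critical link active.

**The product.** A *thread* is a tuple $(c_1,\dots,c_K)\in\mathcal C^K$. Let $N=|\mathcal C|^K$ be the number of threads. For $1\le i\le K$, a *node of level $i$* is a triple $(p,u,\beta)$, where $p\in\mathcal C^{i-1}$, $u$ is a slot and $\beta\in\mathcal T^{K-i}$. At level $i$, a thread passes through the node
$$\big((c_1,\dots,c_{i-1}),\ \mathrm{slot}(c_i),\ (\mathrm{team}(c_{i+1}),\dots,\mathrm{team}(c_K))\big).$$
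A thread's node at level $i+1$ determines its node at level $i$. So the nodes form a rooted forest, in which threads follow root-to-leaf paths. There are $K(4K)^K$ roots, and each node of level $i<K$ has $K(m+1)$ children.

A *box of length $i$* is a product of $i$ groups. These boxes partition $\mathcal C^i$. There is one box of length $0$, and it has size $1$.

Let $T_i=(2K^3(m+1))^i$. The adversary calls Run$(K,\{()\})$, where $()$ is the empty tuple.

> **Algorithm 1:** Run$(i,B)$, for $B\subseteq\mathcal T^{K-i}$.
>
> 1. If $i=0$, wait one unit of time and return.
> 2. Draw a fresh uniform shift $h$.
> 3. For every $\beta\in B$, every box $G$ of length $i-1$, all $p,p'\in G$ and every link $uv$, release a *demand* of value $1/|G|$ between the nodes $(p,u,\beta)$ and $(p',v,\beta)$. Its window is the next $T_i$ units of time, open on the right. It is *critical* if $uv$ is.
> 4. For each stage $S$ in order, call Run$(i-1,\ \mathrm{act}(S)\times B)$.
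> 5. Wait until $T_i$ units of time have passed since this call began.

Step 4 lasts exactly $T_i/K^2$ units of time. The start and end times of all calls are deterministic.

**The embedding.** Define
$$H_1=\frac1{K(4K)^K},\qquad \ell_i=\frac{H_i}{K},\qquad H_{i+1}=\frac{\ell_i}{K^2(m+1)}.$$
Each node of level $i$ receives an open horizontal *strip* of height $H_i$. The strips of the roots are disjoint and lie in $\mathbb R\times(0,1)$. The strips of the children of a level-$i$ node are disjoint and lie in the central part, of height $\ell_i/K$, of its strip. The *row* of the node consists of the points on the midline of its strip with abscissae $0,\ell_i,\dots,1-\ell_i$. Our graph is the complete graph on the points of all rows, with Euclidean lengths.

A demand of level $i$ and value $\nu$ becomes $1/\ell_i$ requests. There is one for each abscissa, joining the two points with that abscissa in the rows of the demand's nodes. Each request has value $\nu_r=\nu\ell_i$ and accumulates delay at rate $\nu_r/T_i$.

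These rates are rational, so a change of the time unit makes them integers. A request is then a batch of identical packets. In the deadline version, we instead place the deadline in the middle of the window.

**Theorem 2.** *For every large $n$ there is a set of $n$ points in the Euclidean plane on which every randomized algorithm for Steiner forest with delay has competitive ratio*
$$\Omega\!\left(\frac{\log n}{(\log\log n)^2}\right)$$
*against an oblivious adversary. The same holds with deadlines.*

*Proof sketch.* The offline solution buys every thread once and pays at most $4N$. We set $y_r=\nu_r$ for the requests of critical demands and $y_r=0$ for all others. This dual has value $KN/(2(m+1))$. The main step shows that, at any time, a set $X$ of threads covers demands of total mass at most $6|X|$, although there are $K$ levels. Cutting a transmission by vertical lines then gives the condition of Lemma 1 with $c=8$. So the ratio is at least $K/(64(m+1))$, while $\log n=O(K\log K)$. The full proof is in Appendix A. ∎

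## 4 The learning augmented algorithm

For TCP acknowledgement, the algorithm of [6] attains consistency $1+\lambda$ with robustness $O(1/\lambda)$. We show that the price of consistency is only an additive $O(\log(1/\lambda))$, on any network.

**Algorithm intuition.** All pending packets can be served at once for $O(\mathrm{OPT})$. It is therefore cheap to switch between the prediction $\mathcal A$ and a competitive algorithm $\mathcal B$. We choose between them by exponential weights, as Blum and Burch [8] do when switching costs are bounded. The weights are biased towards one of the two, in the spirit of [15].

We maintain a forest $F$ that connects all pairs seen so far and has at most twice the minimum length [1]. Thus $\mathrm{len}(F)\le2\,\mathrm{OPT}$. Let $D$ be the smallest power of two that bounds all lengths of $F$ so far. A *phase* is a maximal period in which $D$ is constant. Let $c_{\mathcal A}$ and $c_{\mathcal B}$ be the costs incurred by $\mathcal A$ and $\mathcal B$ in the current phase.

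> **Algorithm 2:** LA Steiner forest with delay.
>
> **Input:** $\lambda$, $\mathcal A$, $\mathcal B$. Set $\varepsilon=\lambda/32$ and draw $\theta$ uniformly from $[0,1]$.
>
> 1. Maintain $u=(c_{\mathcal A}-2c_{\mathcal B})/(4D)$ and $p=\min\{1,\varepsilon e^u\}$. The *leader* is $\mathcal B$ if $\theta<p$, and $\mathcal A$ otherwise.
> 2. Whenever the leader changes, transmit $F$.
> 3. When $\mathcal A$ or $\mathcal B$ transmits, first update $u$, $p$ and the leader. Then copy the transmission if it was made by the updated leader.
> 4. When a phase ends, return to leader $\mathcal A$ using the old forest $F$. Then start the new phase.

**Theorem 3.** *Let $\mathcal B$ be deterministic and $\rho$-competitive, and let $\lambda\in(0,1]$. The expected cost of Algorithm 2 is at most*
$$\min\Big\{(1+\lambda)\,S(\mathcal A,\mathcal I),\ \big(2\rho+32\ln(32/\lambda)+16\big)\,\mathrm{OPT}(\mathcal I)\Big\}.$$

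*Proof sketch.* In each phase the expected cost is at most $c_{\mathcal A}+4\varepsilon D$, and also at most $2c_{\mathcal B}+4D\ln(1/\varepsilon)+2D$. The values of $D$ sum to at most $8\,\mathrm{OPT}$. See Appendix B. ∎

Appendix C shows that the dependence on $\lambda$ is optimal.

**Lemma 4.** *For $\lambda<1/2$, every $(1+\lambda)$-consistent algorithm has robustness at least $\ln\frac1{2\lambda}$, even if all packets name the same pair.*

Taking $\mathcal B$ from [5], we obtain the trade-off.

**Corollary 5.** *Let $R(n,\lambda)$ be the best robustness of a $(1+\lambda)$-consistent algorithm on $n$-vertex graphs. For large $n$ and all $\lambda\in(0,1]$,*
$$\Omega\!\left(\frac{\log n}{(\log\log n)^2}+\log\frac1\lambda\right)\ \le\ R(n,\lambda)\ \le\ O\!\left(\log n+\log\frac1\lambda\right).$$

## 5 Future Directions

We have not closed the gap of $(\log\log n)^2$. One factor $\log\log n$ comes from the size of the gadget. The other comes from the $m$ late cells that each slot needs. Our construction also relies on packets having two arbitrary endpoints, so it says nothing about the rooted problem. In particular, it does not decide whether multi-level aggregation has a constant-competitive algorithm. It would be interesting to apply the quadratic potential to other problems with pairwise requests, such as multicut with deadlines.

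## A Missing proofs for Steiner forest

### A.1 The dual value and the offline solution

**Lemma 6.** *For every outcome, $\sum_r y_r=V$, where $V=\dfrac{KN}{2(m+1)}$. The total value of all released requests is $KV$.*

*Proof.* By (G1), $\sum_S|\mathrm{act}(S)|=|\mathcal C|$ in every call. So the sizes $|B|$ over all calls of level $i$ sum to $|\mathcal C|^{K-i}$. For one $\beta$ and one link, the demands have total value $\sum_G|G|^2/|G|=|\mathcal C|^{i-1}$.

There are $2K^2$ critical links. Each of the $K$ levels therefore contributes $2K^2|\mathcal C|^{K-1}=N/(2(m+1))$ to $\sum_r y_r$. Finally, there are $K$ times as many links as critical links. ∎

**Lemma 7.** *For every outcome, $\mathrm{OPT}\le4N$.*

*Proof.* Consider a call of level $0$, and let $S_i$ be the current stage of the enclosing call of level $i$. At the start of this call we transmit a connected network that contains all rows of all threads in $S_1\times\dots\times S_K$.

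For each thread, join the consecutive points of its level-$K$ row, at cost less than $1$. For $i<K$, join each point of its level-$i$ row vertically to its level-$K$ row. This is possible because $\ell_i$ is a multiple of $\ell_K$, and it costs at most $\ell_i^{-1}\cdot\ell_i/K=1/K$ per level. Last, join the leftmost points of the chosen level-$K$ rows, at total cost at most $1$.

The network costs at most $3$ per thread. By (G1), every thread is used in exactly one call of level $0$. So all transmissions together cost at most $3N$.

Now take a demand of level $i$ between $(p,u,\beta)$ and $(p',v,\beta)$, with $p,p'\in\Gamma_1\times\dots\times\Gamma_{i-1}$. By (G2), its call has a stage with cells in both $u$ and $v$. The subcall made in that stage has a stage containing $\Gamma_{i-1}$, by (G1). The next subcall has a stage containing $\Gamma_{i-2}$, and so on down to a call of level $0$. The teams of $\beta$ are active in the enclosing stages. Hence the network transmitted at that call contains the rows of both nodes, and it serves the whole demand.

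So every request is served in the first $1/K^2$ fraction of its window. This meets all deadlines. By Lemma 6, the total delay is at most $KV/K^2\le N$. ∎

### A.2 Few threads cover little mass

Let $\mathcal H_t$ be generated by the shifts of the calls whose early stages have all ended by time $t$. By (G3), these shifts determine the requests released by time $t$. All other shifts are independent of $\mathcal H_t$.

Fix an outcome and a time $t$. At most one call of each level is in progress, and the demands whose windows contain $t$ are those released by these calls. We call them *current*.

For the call of level $i$ and a link $uv$, set $\pi_i(uv)=1/K$ if the call is in an early stage. Otherwise let $\pi_i(uv)$ be $1$ if $uv$ is critical and $0$ if not. A current demand of value $\nu$ on this link has *mass* $\nu\,\pi_i(uv)$, and each of its requests has $Y_r(t)=\ell_i\,\nu\,\pi_i(uv)$. The weights $\pi_i$ of the links at any slot sum to $1$. Consequently,
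$$\text{the current demands at any one node have total mass at most }1.\tag{1}$$

A set of threads *covers* a demand if each of the demand's two nodes lies on one of the threads.

**Lemma 8.** *The current demands covered by a set $X$ of threads have total mass at most $6|X|$.*

*Proof.* Let $A_i$ be the set of teams active in the current stage of level $i$. Set $A_i=\emptyset$ if no stage of level $i$ is in progress. Let $B_i=A_{i+1}\times\dots\times A_K$. This is the argument of the current call of level $i$, and it is empty if there is no such call.

For $0\le i\le K$ define
$$X_i=\big\{(c_1,\dots,c_i,\beta):\ c\in X,\ \beta=(\mathrm{team}(c_{i+1}),\dots,\mathrm{team}(c_K))\in B_i\big\}.$$
Let $n_i=|X_i|$, and define the potential
$$\Phi_i=\sum_{\beta\in B_i}\ \sum_{G\text{ of length }i}\frac{|X_i\cap(G\times\{\beta\})|^2}{|G|}.$$
Then $\Phi_0=n_0$ and $n_K=|X|$. Let $M_i$ be the mass of the covered current demands of level $i$. We claim that $n_{i-1}\le n_i$ and
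$$M_i\le2(\Phi_{i-1}-\Phi_i)+5(n_i-n_{i-1})+\frac{n_{i-1}}K.\tag{2}$$
Summing over the $K$ levels then gives $\sum_iM_i\le2n_0+5(n_K-n_0)+n_K\le6|X|$.

To prove the claim, fix $\beta\in B_i$ and a box $G$ of length $i-1$. For a cell, slot or team $z$, let $\delta_z$ be the fraction of $p\in G$ such that $(p,c,\beta)\in X_i$ for some cell $c$ of $z$. Each quantity in (2) is the sum, over all $(\beta,G)$, of $|G|$ times a local term:

| Quantity | Local term |
|---|---|
| $n_{i-1}$ | $\sum_{T\in A_i}\delta_T$ |
| $n_i$ | $\sum_{c}\delta_c$ |
| $\Phi_{i-1}$ | $\varphi=\sum_{T\in A_i}\delta_T^2$ |
| $\Phi_i$ | $\psi(\delta)=\sum_{\text{groups }\Gamma}\frac1{\lvert\Gamma\rvert}\big(\sum_{c\in\Gamma}\delta_c\big)^2$ |
| $M_i$ | $\mu(\delta)=\sum_{\text{links }uv}\pi_i(uv)\,\delta_u\delta_v$ |

We have $\delta_T\le\sum_{c\in T}\delta_c$. So we can choose numbers $0\le f_c\le\delta_c$ that sum to $\delta_T$ on each active team $T$ and vanish on the inactive teams. For a slot or team $z$, write $f_z=\sum_{c\in z}f_c$. Let
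$$e_u=\sum_{c\in u}(\delta_c-f_c),\qquad e=\sum_{\text{slots }u}e_u\ \ge0.$$
Then $e$ is the local term of $n_i-n_{i-1}$, which proves $n_{i-1}\le n_i$.

For every slot we have $\delta_u-f_u\le e_u$ and $\delta_u,f_u\in[0,1]$. Therefore
$$\delta_u\delta_v-f_uf_v=(\delta_u-f_u)\delta_v+f_u(\delta_v-f_v)\le e_u+e_v .$$
Since the weights at each slot sum to $1$, this gives $\mu(\delta)\le\mu(f)+e$.

Next, $(s^2-s'^2)/|\Gamma|\le2(s-s')$ whenever $0\le s'\le s\le|\Gamma|$. This gives $\psi(\delta)\le\psi(f)+2e$.

Lemma 10 in Appendix D states that $\mu(f)\le2(\varphi-\psi(f))+\frac1K\sum_cf_c$. Combining the three inequalities,
$$\mu(\delta)\le2(\varphi-\psi(\delta))+5e+\frac1K\sum_{T\in A_i}\delta_T .$$
Multiplying by $|G|$ and summing over $(\beta,G)$ proves (2). ∎

### A.3 From threads to transmissions

**Lemma 9.** *Let $F$ be any finite union of segments in the plane. At every time $t$, the requests $r$ with $t\in W_r$ that $F$ connects have total mass at most $8\,\mathrm{len}(F)$.*

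*Proof.* Consider a node of level $i$. Call a point of its row *used* if $F$ connects it to a point outside the node's strip. Both endpoints of a request connected by $F$ are used, because distinct nodes of one level have disjoint strips.

Intersect $F$ with the node's strip. In each connected component that contains used points of the node's row, call the rightmost of them *last*. Such a component runs from the midline to the boundary of the strip, so its length is at least $H_i/2$. Hence level $i$ has at most $2\,\mathrm{len}(F)/H_i$ last points.

By (1), the current requests at one point of a level-$i$ row have mass at most $\ell_i=H_i/K$. Summing over the $K$ levels, the requests with a last endpoint have total mass at most $2\,\mathrm{len}(F)$.

It remains to bound the other requests. For all but finitely many $\xi\in[0,1]$, the vertical line at $\xi$ meets $F$ in a finite number $\kappa(\xi)$ of points, and $\int_0^1\kappa(\xi)\,d\xi\le\mathrm{len}(F)$. The nodes whose strips contain a given intersection point form a path from a root, possibly empty. Choose a thread through these nodes. Let $X(\xi)$ be the set of threads chosen for the line at $\xi$, so that $|X(\xi)|\le\kappa(\xi)$.

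Take a level-$i$ request at abscissa $\xi_0$ that is connected by $F$ and has no last endpoint. Each of its endpoints is joined, inside its strip, to a point of the same row further to the right. So for every $\xi\in[\xi_0,\xi_0+\ell_i)$, the vertical line at $\xi$ meets $F$ in both strips. Hence $X(\xi)$ covers the request's demand for almost every $\xi$ in this interval.

The mass of the request is $\ell_i$ times the mass of its demand, and different requests of one demand have disjoint intervals. By Lemma 8, all these requests together have mass at most
$$\int_0^16\,|X(\xi)|\,d\xi\le6\,\mathrm{len}(F).\qquad∎$$

*Proof of Theorem 2.* By Lemmas 1, 6 and 9, every online algorithm has expected cost at least $V/8$. With deadlines the same argument applies, since every request is then served in its window. By Lemma 7, $\mathrm{OPT}\le4N$ for every outcome. So on some outcome the ratio is at least
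$$\frac{V}{32N}=\frac K{64(m+1)}.$$
There are at most $KN$ nodes, and each row has at most $1/\ell_K$ points. The number of points is therefore $2^{O(K\log K)}$. Given $n$, choose a power of two $K=\Theta(\log n/\log\log n)$ for which this number is at most $n$, and add arbitrary further points. Lemma 9 allows for such points. The ratio is $\Omega(K/\log K)=\Omega(\log n/(\log\log n)^2)$. ∎

The proof applies unchanged to independent repetitions of the instance. So the bound also holds if the definition of the competitive ratio allows an additive constant.

## B Missing proofs for the learning augmented algorithm

*Proof of Theorem 3.* A change of leader serves all pending packets, and afterwards we copy the leader's transmissions. So our pending packets are always pending for the leader as well, and our delay grows no faster than the leader's.

Fix a phase. For the analysis, replace each jump of $c_{\mathcal A}$ or $c_{\mathcal B}$ by a continuous increase. Along a jump of $c_{\mathcal A}$ the value $1-p$ is nonincreasing, and along a jump of $c_{\mathcal B}$ the value $p$ is nonincreasing. Since we update $p$ before copying, the expected cost of delay and copied transmissions is at most
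$$\int(1-p)\,dc_{\mathcal A}+Q,\qquad\text{where } Q=\int p\,dc_{\mathcal B}.$$

Let $\bar u$ and $\bar p$ be the final values of $u$ and $p$. Regard $p$ as starting from $0$ and returning to $0$ at the end of the phase. The expected number of leader changes is the total variation of $p$, which is twice its total decrease. Before the final drop, $p$ decreases by at most $p\,dc_{\mathcal B}/(2D)$ at each instant. So the changes cost at most $Q+2D\bar p$ in expectation, and the expected cost $Z$ of the phase satisfies
$$Z\le\int(1-p)\,dc_{\mathcal A}+2Q+2D\bar p.\tag{3}$$
We bound the right-hand side in two ways, using $dc_{\mathcal A}=2\,dc_{\mathcal B}+4D\,du$.

*Consistency.* Viewing $p$ as a function of $u$, we have $\int_0^{\bar u}p\,du\ge\bar p-\varepsilon$, with equality when $\varepsilon e^{\bar u}\le1$. Hence $\int p\,dc_{\mathcal A}\ge2Q+4D(\bar p-\varepsilon)$. Then (3) gives
$$Z\le c_{\mathcal A}+4\varepsilon D.$$

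*Robustness.* We have $\int_0^{\bar u}(1-p)\,du\le\ln(1/\varepsilon)$. Hence $\int(1-p)\,dc_{\mathcal A}\le2(c_{\mathcal B}-Q)+4D\ln(1/\varepsilon)$. Then (3) gives
$$Z\le2c_{\mathcal B}+4D\ln(1/\varepsilon)+2D.$$

Both bounds hold up to any finite time, so they also cover the last phase. The values of $D$ are distinct powers of two, each at most $4\,\mathrm{OPT}$, so they sum to at most $8\,\mathrm{OPT}$. Summing over the phases and using $\mathrm{OPT}(\mathcal I)\le S(\mathcal A,\mathcal I)$ proves the theorem. ∎

## C Optimality bound

*Proof of Lemma 4.* Scale length and time so that the pair is at distance $1$. In instance $\mathcal I_\infty$, one packet arrives at time $0$ and the prediction never transmits. Let $\sigma$ be the time at which the algorithm serves this packet, and let $P(t)=\Pr[\sigma<t]$.

In instance $\mathcal I_t$, a second packet arrives at time $t$ and the prediction transmits at that moment, for a cost of $1+t$. The two instances agree before time $t$. So on $\mathcal I_t$ the algorithm pays in expectation at least
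$$1+P(t)+\mathbb E\min\{\sigma,t\}=1+t+P(t)-\int_0^tP(s)\,ds.$$
Consistency gives $P(t)\le\lambda(1+t)+\int_0^tP(s)\,ds$. By Gronwall's inequality [10], $P(t)\le\lambda(2e^t-1)$.

On $\mathcal I_\infty$ the optimum is $1$. With $t^*=\ln\frac1{2\lambda}$, the algorithm pays there at least
$$1+\int_0^{t^*}(1-2\lambda e^t)\,dt\ \ge\ t^*.\qquad∎$$

## D Technical lemma

We keep the notation of the proof of Lemma 8.

**Lemma 10.** *Let $f\ge0$ be a function on the cells that vanishes on inactive teams and has $f_T\le1$ for every team $T$. Let $\varphi=\sum_Tf_T^2$. Then*
$$\mu(f)\le2\big(\varphi-\psi(f)\big)+\frac1K\sum_cf_c .$$

*Proof.* By Cauchy–Schwarz, $\psi(f)\le\sum_cf_c^2\le\varphi$. If the call is past its early stages, every critical link has a slot in an inactive team. This follows from (G3) during a late stage and is trivial during the final wait. Then $\mu(f)=0$ and we are done.

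Suppose the call is in an early stage, in which the teams with second coordinate $\tau$ are active. For each side $\sigma$ define two functions on $\mathbb Z_K^2$:
$$g_\sigma(a,x)=f_{(\sigma,\tau,a,x,0)},\qquad r_\sigma(a,x)=\sum_{j\ge1}f_{(\sigma,\tau,a,x,j)}.$$
Use the Euclidean norm on $\mathbb R^{K\times K}$. Let $P$ be the orthogonal projection onto the functions of $x$, and let $P'$ be the orthogonal projection onto the functions of $a+x$.

*The drop in potential.* Since $f\ge0$,
$$\varphi\ge\sum_\sigma\big(\|g_\sigma\|^2+\|r_\sigma\|^2\big).$$
The diagonal groups contribute exactly $\sum_\sigma\|P'g_\sigma\|^2$ to $\psi(f)$. Each other group has two cells, one of which is in an inactive team. These groups therefore contribute at most $\frac12\sum_\sigma\|r_\sigma\|^2$. Thus
$$\varphi-\psi(f)\ge\sum_\sigma\Big(\|g_\sigma\|^2-\|P'g_\sigma\|^2+\tfrac12\|r_\sigma\|^2\Big).\tag{4}$$

*The mass.* Every link has weight $1/K$, so
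$$\mu(f)=\big\langle P(g_L+r_L),\,P(g_R+r_R)\big\rangle\le\frac12\sum_\sigma\|P(g_\sigma+r_\sigma)\|^2\le\sum_\sigma\big(\|Pg_\sigma\|^2+\|r_\sigma\|^2\big).\tag{5}$$

*Comparing the two.* The map $(a,x)\mapsto(x,a+x)$ is a bijection of $\mathbb Z_K^2$. Hence mean-zero functions of $x$ are orthogonal to mean-zero functions of $a+x$. Let $w_\sigma=\sum_{a,x}g_\sigma(a,x)$. The projection of $g_\sigma$ onto the constants has squared norm $w_\sigma^2/K^2$, so Bessel's inequality gives
$$\|Pg_\sigma\|^2+\|P'g_\sigma\|^2\le\|g_\sigma\|^2+\frac{w_\sigma^2}{K^2}.$$
Each side has $K$ active teams, so $w_\sigma\le K$ and $w_\sigma^2/K^2\le w_\sigma/K$. Substituting in (5),
$$\mu(f)\le\sum_\sigma\Big(\|g_\sigma\|^2-\|P'g_\sigma\|^2+\|r_\sigma\|^2\Big)+\frac1K\sum_cf_c .$$
Since $\|g_\sigma\|\ge\|P'g_\sigma\|$, the first sum is at most twice the right-hand side of (4). ∎
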